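# The Sharp Error of Barycentric Projection on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a transport coupling by a map loses information. You (2026) showed that on a Riemannian manifold the least possible loss is the integrated conditional Fréchet variance of the coupling, called its Monge defect. That identity leaves the size of the loss undetermined. We find its worst-case order when the source consists of $n$ independent points with bounded density in a compact region of a complete manifold of dimension $d\ge2$. With high probability, the largest defect over all targets in the region and all couplings within $\eta$ of optimal cost is comparable to $n^{-2/(d+1)}+\sqrt\eta$. Nothing is assumed about curvature, cut loci, or regularity of an optimal map, and the target may depend on the sample. The known covering estimates for singularities of convex functions give $n^{-1/d}$. We obtain the sharp order for every loss exponent $p>1$, with a transition at $p=2d/(d+1)$ and no logarithmic factor there. We also prove an energy gap without nonpositive curvature, a bound for entropic plans, and a comparison of the intrinsic and tangential projections.

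## 1 Introduction

An optimal transport plan whose source has a density never splits mass (Brenier, 1991; McCann, 2001). A plan computed from a sample usually does. To get one destination per source point, practitioners apply a barycentric projection, and they need to know how much of the plan survives this step.

You (2026) studied the step on a complete Riemannian manifold. The main theorem of that paper states that, for every coupling $\pi$,

$$
\inf_T\ \frac12\int \mathsf d(T(x),y)^2\,d\pi(x,y)=V(\pi),
$$

where $V(\pi)$ is the integrated conditional Fréchet variance, and that the minimizers are the selections of conditional Fréchet means. The defect $V(\pi)$ vanishes exactly when $\pi$ comes from a map. These statements do not use optimality of $\pi$, and they do not show that $V(\pi)$ is small for any plan that splits mass.

This paper adds a sharp estimate to the identity. Let $\mu_n$ be the empirical measure of $n$ independent points with bounded density in a compact region $K$. Let $\operatorname{gap}(\pi)$ be the amount by which the cost of $\pi$ exceeds the optimal cost for its marginals. We prove that, with high probability and for all $\eta\in[0,1]$,

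$$
\sup_{\operatorname{gap}(\pi)\le\eta}\ \inf_T\ \frac12\int \mathsf d(T(x),y)^2\,d\pi(x,y)\ \asymp\ n^{-2/(d+1)}+\sqrt\eta .
$$

The supremum runs over couplings of $\mu_n$ with arbitrary probability measures on $K$.

The exponent comes from randomness. A deterministic cloud with spacing $n^{-1/d}$ can place a fraction $n^{-1/d}$ of its points on one hypersurface, and an optimal plan can split all of them. A random cloud has no such alignment, even when the hypersurface is chosen after the cloud is seen. On a surface, the worst-case error drops from $n^{-1/2}$ to $n^{-2/3}$.

The paper makes four contributions.

1. We prove the two-sided estimate above for every loss $\mathsf d^p$ with $p>1$. The sampling term is $n^{-\min\{p/d,\,2/(d+1)\}}$ (Theorem 9).
2. We derive the upper bound from an endpoint inequality for monotone relations over random points (Theorem 4). It uses only pairwise comparisons and tolerates errors in them.
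3. We prove the lower bound for every well-separated cloud, so random sampling has the best order among such designs. The rate is also attained by an explicit target fixed before sampling (Propositions 8 and 10).
4. For optimal plans on any complete manifold, we obtain uniqueness of the intrinsic projection and an energy gap outside $O(n^{(d-1)/(d+1)})$ source points. We also bound the defect of entropic plans and the distance between the two projections. You (2026) lists both topics, along with rates for empirical plans, as future work.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 bounds the spread of a coupling over a random source. Sections 5 and 6 treat the intrinsic and tangential projections, and Section 7 describes the limits of the results. All proofs are in Appendix A.

## 2 Background

Two lines of work meet here. One measures how close a plan is to a map. The other counts points on curved hypersurfaces.

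### 2.1 Plan-to-map errors

Besides the identity above (Theorem 6 there), You (2026) bounds the target mismatch by $V(\pi)$ (Proposition 10). That paper also derives an energy gap on Hadamard manifolds (Theorem 11) from the variance inequality of Sturm (2003).

When the population map is regular, rates for plug-in and barycentric estimators are known in Euclidean space (Deb et al., 2021; Manole et al., 2024) and for entropic estimators on manifolds (Haviv et al., 2026). These results concern a fixed target and exclude discontinuous maps.

Without regularity, the closest result we know is due to Carlier et al. (2024, Corollary 2.2). For a Lipschitz convex function $\varphi$ on $\mathbb R^d$, they prove that the integral of $\operatorname{diam}(\partial\varphi(B(x,h)))^2$ over a fixed ball is $O(h)$. If $\mu_n$ is within $W_\infty$-distance $h$ of a measure with bounded density, this gives $V(\pi)=O(h)$ for optimal plans with bounded supports. Here $h$ is at least of order $n^{-1/d}$.

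For a compactly supported Euclidean source with bounded density and a bounded target, the squared distance from a coupling to the Brenier map is $O(\sqrt{\operatorname{gap}(\pi)})$. Ruan (2026) credits this estimate to Mérigot and extends it to unbounded supports. We use the same balance between $h$ and $\operatorname{gap}(\pi)/h$ as that work. The new element is the sharp term caused by the atoms of the source.

### 2.2 Singular sets and random points

A convex function is differentiable outside countably many graphs of differences of convex functions (Zajíček, 1979). Gigli (2011) used these hypersurfaces to characterize the sources for which all optimal plans are maps. The count $n^{(d-1)/(d+1)}$ is suggested by the metric entropy of convex functions (Bronshtein, 1976). Counts of this kind are known for random points on a regular curve or surface (Arias-Castro et al., 2005) and for subsets in convex position of well-separated sets (Valtr, 1992; Bukh and Dong, 2022). Our lower bound adapts the thin caps and random positioning used in the latter problem.

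Our upper bound uses three classical devices: the change of variables of Minty (1962), the ellipsoid of John (1948), and coding by successive refinement in the manner of Kolmogorov and Tikhomirov (1959). We combine them with a stopping rule that lets splits of different sizes be summed without loss. This rule is what removes the logarithm at the critical exponent.

## 3 Problem setup and sampling regimes

### 3.1 Geometry, couplings, and lifts

Let $\mathcal M$ be a smooth, connected, complete Riemannian manifold without boundary, of dimension $d\ge2$, with distance $\mathsf d$. Put $c=\mathsf d^2/2$. Fix a compact set $K\subset\mathcal M$ with nonempty interior and $\operatorname{vol}(\partial K)=0$, and let $D=\operatorname{diam}K$. For example, $K$ may be a closed geodesic ball of any radius, or $\mathcal M$ itself if it is compact. The set of minimizing velocities from $x$ to $y$ is

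$$
\operatorname{Log}_x(y)=\{v\in T_x\mathcal M:\ \exp_xv=y,\ \|v\|=\mathsf d(x,y)\}.
$$

We use two consequences of compactness. First, the maps $\exp_x$, $x\in K$, have a common Lipschitz constant $L_0$ on $\{\|v\|\le D\}$.

Second, let $K^+$ be the closed $D$-neighborhood of $K$. Near the diagonal $c(z,y)$ is smooth, its gradient in $z$ is $-\log_zy$, and its Hessian in $z$ equals the metric at $y=z$. Hence for each $\theta\in(0,1)$ there is $\delta_\theta\in(0,D]$, below half the injectivity radius on $K^+$, such that

$$
c(z',y)\ \ge\ c(z,y)-\langle\log_zz',\log_zy\rangle+\frac{1-\theta}{2}\,\mathsf d(z,z')^2 \tag{1}
$$

whenever $z\in K^+$ and $y,z'$ are within $\delta_\theta$ of $z$; compare Karcher (1977).

For distinct points $X_1,\dots,X_n\in K$, let $\mu_n=n^{-1}\sum_i\delta_{X_i}$. Let $\Pi_n$ be the set of probability measures on $K\times K$ with first marginal $\mu_n$. The second marginal is unrestricted. We write $\pi_i$ for the conditional destination law at $X_i$.

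**Definition 1 (Lifts and spread).** A *lift* of $\pi\in\Pi_n$ is a family of probability measures $\widehat\pi_i$ on $T_{X_i}\mathcal M$, concentrated on minimizing velocities, with $(\exp_{X_i})_\#\widehat\pi_i=\pi_i$. Its *spread* and *tangential projection* are

$$
\Sigma_p=\frac1n\sum_{i=1}^n\iint\|v-v'\|^p\,d\widehat\pi_i(v)\,d\widehat\pi_i(v'),
\qquad
\widetilde B_\pi(X_i)=\exp_{X_i}\Big(\int v\,d\widehat\pi_i(v)\Big).
$$

Lifts exist because $\operatorname{Log}_x$ has a compact graph over $K$, and therefore a Borel selection. If no $\pi_i$ charges the cut locus of $X_i$, the lift is unique and $\widetilde B_\pi$ is the tangential projection of You (2026). Our results hold for every lift.

### 3.2 Losses and exponents

For a coupling $\pi$ with marginals $\mu,\nu$ and for $p>1$, set

$$
V_p(\pi)=\inf_T\frac12\int\mathsf d(T(x),y)^p\,d\pi(x,y),
\qquad
\operatorname{gap}(\pi)=\int c\,d\pi-\frac12W_2^2(\mu,\nu),
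$$

where $T$ ranges over Borel maps into $\mathcal M$. Write $\mathcal E_\pi(T)=\int c(T(x),y)\,d\pi$.

An *intrinsic projection* $B_\pi$ is a Borel selection of minimizers of $F_x(z)=\int c(z,y)\,d\pi(y\mid x)$. By You (2026, Theorem 6),

$$
V_2(\pi)=\mathcal E_\pi(B_\pi)=V(\pi):=\int\min F_x\,d\mu(x).
$$

The following exponents are used throughout:

$$
\alpha=\frac2{d+1},\qquad \beta=1-\alpha=\frac{d-1}{d+1},\qquad q=\frac{2d}{d+1},\qquad \alpha_p=\min\Big\{\frac pd,\alpha\Big\}.
$$

Thus $\alpha_p=\alpha$ exactly when $p\ge q$. In particular, $\alpha_2=\alpha$.

### 3.3 Sampling regimes

Upper bounds need randomness, while lower bounds need only separation.

**(R) Random regime.** The points $X_1,\dots,X_n\in K$ are independent, and $n^{-1}\sum_i\operatorname{Law}(X_i)\le\Lambda\operatorname{vol}$.

**(S) Separated regime.** At least $\kappa n$ of the points lie in a fixed compact set $K'\subset\operatorname{int}K$ and have mutual distances at least $\kappa n^{-1/d}$, where $\kappa\in(0,1]$ is fixed.

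Regime (R) includes i.i.d. sampling from a bounded density, and stratified sampling with one uniform point in each of $n$ cells of equal volume. The points are almost surely distinct.

Unless stated otherwise, $C$ denotes a constant depending only on $\mathcal M$, $K$, $p$, and the parameters of the regime. It never depends on $n$, the sample, the target, or the coupling.

## 4 Mass splitting over a random source

This section bounds the spread of all couplings at once. We begin with a Euclidean statement and then transfer it to the manifold.

### 4.1 Monotone families of segments

Let $Q_0=[0,1)^d$, and write $|E|$ for Lebesgue measure. A number is *dyadic* if it belongs to $\{1,\frac12,\frac14,\dots\}$. Let $\xi_1,\dots,\xi_n$ be independent random points of $\mathbb R^d$ such that, for some $N\ge n$,

$$
\sum_i\mathbb P(\xi_i\in E)\le N|E|\qquad\text{for all Borel }E\subset Q_0. \tag{2}
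$$

In the application, two destinations of one source point determine a segment. Near-optimality constrains these segments in pairs.

**Definition 2 (Monotone family).** A *monotone family* consists of a set $I\subset\{i:\xi_i\in Q_0\}$ and, for each $i\in I$, a closed segment $S_i\subset Q_0$ of dyadic length $a_i$ and a tolerance $t_i\ge0$, such that

$$
\langle\xi_i-\xi_j,z-z'\rangle\ge|\xi_i-\xi_j|^2-t_i-t_j
\qquad(i,j\in I,\ z\in S_i,\ z'\in S_j). \tag{3}
$$

Condition (3) confines the points of nearby segments to a thin convex set. The next lemma describes such sets at a bounded cost for each halving of volume, whatever their shape.

**Lemma 3 (Coding convex sets).** There are a constant $A\ge1$ and an integer $L$, depending only on $d$, and closed parallelepipeds $P_w$ indexed by the finite words $w$ in $\{1,\dots,L\}$, with the following properties.

- $P_\emptyset=[0,1]^d$, and $|P_w|=2^{-\ell(w)}$, where $\ell(w)$ is the length of $w$.
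- If $H\subset P_w$ is compact and convex, $m\ge\ell(w)$, and $|H|\le2^{-m}/A$, then $H\subset P_{w'}$ for some extension $w'$ of $w$ of length $m$.

The natural resolution for a segment of length $a$ is

$$
r(a)=(a/N)^{1/(d+1)}.
$$

A box with $d-1$ sides $r(a)$ and one side $r(a)^2/a$ has volume $1/N$.

**Theorem 4 (Segment inequality).** Assume (2). With probability at least $1-e^{-N^\beta}$, every monotone family satisfies

$$
\sum_{i:\ t_i\le r(a_i)^2}a_i^{\,q}\le CN^\beta, \tag{4}
$$

and, for all dyadic $a$ and all $t\ge r(a)^2$,

$$
\#\{i:\ a_i=a,\ t_i\le t\}\le\frac{CNt}{a^2}. \tag{5}
$$

The constant $C$ depends only on $d$.

As an illustration, take uniform points in the cube, choose segments in $\xi_i+\partial\varphi(\xi_i)$, and rescale. Then (4) shows that, with high probability, all $1$-Lipschitz convex functions $\varphi$ on $\mathbb R^d$ satisfy

$$
\sum_{i=1}^n\big(\operatorname{diam}\partial\varphi(\xi_i)\big)^{2d/(d+1)}\le Cn^{(d-1)/(d+1)} .
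$$

### 4.2 From segments to couplings

The squared distance is semiconcave across the cut locus; see Cordero-Erausquin et al. (2001). Together with Minty's change of variables, this produces condition (3) in coordinates.

**Lemma 5 (Monotone coordinates).** There are a finite Borel partition $K_1,\dots,K_J$ of $K$, Borel maps $f_l:K_l\to Q_0$, and affine maps $g_x:T_x\mathcal M\to\mathbb R^d$ for $x\in K$, with the following properties.

1. $\operatorname{vol}(f_l^{-1}(E))\le C|E|$ for Borel $E\subset Q_0$.
2. $g_x(v)\in Q_0$ when $\|v\|\le D$, and $\|v-v'\|\le C|g_x(v)-g_x(v')|$.
3. For $x,x'\in K_l$, $y,y'\in K$, $v\in\operatorname{Log}_x(y)$, and $v'\in\operatorname{Log}_{x'}(y')$,

$$
\begin{aligned}
\langle f_l(x)-f_l(x'),\,g_x(v)-g_{x'}(v')\rangle\ \ge\ &|f_l(x)-f_l(x')|^2\\
&-\big[c(x,y)+c(x',y')-c(x,y')-c(x',y)\big]_+ .
\end{aligned}
$$

The last term is the saving from exchanging two destinations. Dual potentials control it, which leads to the following bounds.

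**Proposition 6 (Spread of a coupling).** Assume (R). There is an event of probability at least $1-Je^{-n^\beta}$ on which the following hold for every $\pi\in\Pi_n$ and every lift.

1. For every $p>1$, $\ \Sigma_p\le C\big(n^{-\alpha_p}+\sqrt{\operatorname{gap}(\pi)}\big)$.
2. If $\pi$ is optimal, then $\sum_i(\operatorname{diam}\operatorname{spt}\pi_i)^q\le Cn^\beta$.
3. If $n\ge2$, $\varepsilon>0$, and $\pi$ minimizes $\int c\,d\pi+\varepsilon\operatorname{KL}(\pi\,\|\,\mu_n\otimes\nu)$ among couplings of $\mu_n$ and $\nu$, then $\Sigma_2\le C(n^{-\alpha}+\varepsilon\log^2n)$.

## 5 The error of the intrinsic projection

Proposition 6 bounds the representation error from above. We now construct couplings that match it, state the main theorem, and derive its consequences.

### 5.1 Couplings with large defect

The basic construction keeps half the mass of selected source points in place and sends the other half to a common point.

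**Lemma 7 (Splitting).** Let $o\in K$, let $Z\subset\{X_1,\dots,X_n\}$ be nonempty, and put

$$
\omega=\max_{x,z\in Z}\big[c(x,o)-c(z,o)-c(x,z)\big]\ge0 .
$$

There is $\pi\in\Pi_n$ such that, for all $p>1$,

$$
\operatorname{gap}(\pi)\le\omega\,\frac{\#Z}{n},
\qquad
V_p(\pi)\ge\frac1{2n}\sum_{x\in Z}\Big(\frac{\mathsf d(x,o)}2\Big)^p .
$$

We apply the lemma to a sparse subset of a thin shell around a randomly chosen point $o$.

**Proposition 8 (Lower bound for separated clouds).** Assume (S). For $p>1$ and $\eta\in[0,1]$, some $\pi\in\Pi_n$ satisfies

$$
\operatorname{gap}(\pi)\le\eta,
\qquad
V_p(\pi)\ge C^{-1}\big(n^{-\alpha_p}+\sqrt\eta\big).
$$

Under (R), condition (S) holds with probability at least $1-2^{-n/4}$, for some $K'$ and $\kappa$ depending only on $\mathcal M,K,\Lambda$.

### 5.2 Sharp order of the Monge defect

The upper and lower bounds agree, which gives the main result.

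**Theorem 9 (Sharp error of the best deterministic representative).** Assume (R). There is an event $\Omega_n$, of probability at least $1-C\exp(-n^{(d-1)/(d+1)})$, on which the following holds. For every $p>1$ and every $\pi\in\Pi_n$,

$$
V_p(\pi)\le C\big(n^{-\alpha_p}+\sqrt{\operatorname{gap}(\pi)}\big),
$$

and for every $\eta\in[0,1]$,

$$
\sup\{V_p(\pi):\pi\in\Pi_n,\ \operatorname{gap}(\pi)\le\eta\}\ \ge\ C^{-1}\big(n^{-\alpha_p}+\sqrt\eta\big).
$$

In particular, for every probability measure $\nu$ on $K$ and every optimal plan $\pi$ from $\mu_n$ to $\nu$,

$$
\inf_T\mathcal E_\pi(T)=\mathcal E_\pi(B_\pi)=V(\pi)\le Cn^{-2/(d+1)},
$$

and some target attains this order.

Separation cannot replace randomness in the upper bound. A cloud satisfying (S) may have on the order of $n^{1-1/d}$ points on a fixed small geodesic sphere centered at $o$. These points have $\omega=0$, so Lemma 7 gives an optimal plan with $V(\pi)\ge C^{-1}n^{-1/d}$.

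The targets built from Lemma 7 depend on the cloud. The rate $n^{-\alpha}$ also occurs without this dependence.

**Proposition 10 (A target fixed before sampling).** Let $o\in\mathcal M$, and let $\rho>0$ be smaller than the injectivity radius at $o$. Let the $X_i$ be i.i.d. uniform on the ball $B(o,\rho)$, and let $\sigma$ be normalized area on its boundary. There is $\tau>0$ such that, for all large $n$ and with probability at least $4/5$, every optimal plan from $\mu_n$ to

$$
\nu_n=(1-\tau n^{-\alpha})\,\delta_o+\tau n^{-\alpha}\sigma
$$

satisfies $V(\pi)\ge\rho^2\tau n^{-\alpha}/16$.

Because the estimates cover inexact couplings, they apply to the output of numerical solvers. They also pass to the limit of infinitely many samples.

**Corollary 11 (Entropic plans, stability, and continuous sources).**

1. On $\Omega_n$, every entropic plan as in Proposition 6(3) satisfies $V(\pi)\le C(n^{-\alpha}+\varepsilon\log^2n)$.
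2. On $\Omega_n$, any $\pi,\pi'\in\Pi_n$ with the same target satisfy
$$
\int\mathsf d(B_\pi,B_{\pi'})^2\,d\mu_n\le C\Big(n^{-\alpha}+\sqrt{\operatorname{gap}(\pi)+\operatorname{gap}(\pi')}\Big).
$$
3. Every coupling $\pi$ on $K\times K$ whose first marginal is at most $\Lambda\operatorname{vol}$ satisfies $V(\pi)\le C\sqrt{\operatorname{gap}(\pi)}$.

Part 3 is a manifold counterpart of the Euclidean square-root estimate recalled in Section 2.1.

### 5.3 An energy gap on arbitrary manifolds

On a Hadamard manifold, the excess loss of a map is at least half its squared $L^2$-distance from $B_\pi$. On other manifolds Fréchet means need not be unique, so this fails for general couplings. For optimal plans, the failure is confined to few source points.

**Theorem 12 (Energy gap).** Assume (R), and let $\theta\in(0,1)$. On $\Omega_n$, every optimal $\pi\in\Pi_n$ has a set $G$ containing all but at most $C_\theta n^{(d-1)/(d+1)}$ sample points such that $F_x$ has a unique minimizer for $x\in G$, and

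$$
\mathcal E_\pi(T)-V(\pi)\ \ge\ \frac{1-\theta}2\int_G\mathsf d(T(x),B_\pi(x))^2\,d\mu_n(x)
$$

for every map $T$. Here $C_\theta$ depends only on $\mathcal M,K,\Lambda,\theta$.

## 6 The error of the tangential projection

Lee and Singh (2026, Theorem 1) bound the distance between a tangent-space average and the Fréchet mean by a multiple of the cubed maximal displacement. They assume that the base point and all destinations lie in a small convex neighborhood. Transport displacements need not be short, so we need a bound in terms of their variance.

**Proposition 13 (Comparison of the two averages).** Let $x\in K$. Let $\lambda$ be a probability measure on $\{v\in T_x\mathcal M:\|v\|\le D\}$ with mean $\bar v$. Every Fréchet mean $b$ of $(\exp_x)_\#\lambda$ satisfies

$$
\mathsf d(b,\exp_x\bar v)\le C\int\|v-\bar v\|^2\,d\lambda(v).
$$

Combining this with the spread estimate shows that one log–exp average already achieves the optimal worst-case order.

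**Corollary 14 (Accuracy of the tangential projection).** Assume (R). On $\Omega_n$, for every $\pi\in\Pi_n$, every lift, and every intrinsic projection,

$$
\mathcal E_\pi(\widetilde B_\pi)+\int\mathsf d(B_\pi,\widetilde B_\pi)\,d\mu_n\le C\big(n^{-2/(d+1)}+\sqrt{\operatorname{gap}(\pi)}\big).
$$

The distance in the second term is not squared. The triangle inequality alone would give only the square root of this bound.

## 7 Conclusion

For a random source, the best deterministic representative of a coupling within $\eta$ of optimal cost has worst-case error of order $n^{-2/(d+1)}+\sqrt\eta$. Curvature and cut loci affect the constants but not the order. The tangential projection attains the same order, and for optimal plans the intrinsic projection is unique at all but a vanishing fraction of source points. Solving the transport problem to a cost gap of order $n^{-4/(d+1)}$ is enough to match the worst-case error of exact plans, and no larger order suffices.

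The results require compact supports and a bounded average source density. The constants are not explicit and depend on the dimension. Errors are measured on the sample, so out-of-sample extension is not addressed. We do not claim that the entropic term in Corollary 11, or the bound on the distance between the two projections, is sharp.

## A Proofs

### A.1 Proof of Lemma 3

By John's theorem, a convex body $H$ contains an ellipsoid whose dilate by $d$ about its center contains $H$. Hence $H$ lies in a parallelepiped of volume at most $C_d|H|$, where $C_d\ge1$. A compact convex set with empty interior lies in parallelepipeds of arbitrarily small volume.

Put $A=4C_d$. Every nonempty compact convex $H\subset[0,1]^d$ with $|H|\le1/A$ then lies in the interior of a parallelepiped of volume exactly $1/2$. These sets $H$ form a compact family in the Hausdorff metric, by Blaschke's selection theorem and continuity of volume on compact convex sets. Containment in a given open set is an open condition. Therefore finitely many parallelepipeds $P_1,\dots,P_L$ of volume $1/2$ suffice for the whole family.

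Given $P_w$, choose an affine bijection from $[0,1]^d$ onto $P_w$, and let $P_{wj}$ be the image of $P_j$. Affine maps preserve volume ratios. Thus every compact convex $H\subset P_w$ with $|H|\le|P_w|/A$ lies in some $P_{wj}$. Iteration proves the lemma. ∎

### A.2 Proof of Theorem 4

Constants in this proof depend only on $d$. For $v>0$ define

$$
m(v)=\max\{0,\lfloor\log_2(1/(Av))\rfloor\}.
$$

Then $2^{-m(v)}\le2Av$. If $2^{-j}v\le v'\le v$ for an integer $j\ge0$, then $0\le m(v')-m(v)\le j$. By Lemma 3, if $H\subset P_w$ is compact and convex, $|H|\le v$, and $\ell(w)\le m(v)$, then $H\subset P_{w'}$ for an extension $w'$ of length $m(v)$.

**Step 1: the event.** Let $\mathcal S$ be a finite nonempty set of words closed under taking prefixes, and let $\mathcal U\subset\mathcal S$. Consider the inequality

$$
\#\Big\{i:\xi_i\in Q_0\cap\bigcup_{w\in\mathcal U}P_w\Big\}\le2N\sum_{w\in\mathcal U}|P_w|+(L+2)\,\#\mathcal S+N^\beta. \tag{6}
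$$

The left side, say $Z$, is a sum of independent Bernoulli variables. By (2),

$$
\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}\le\exp\Big(2N\sum_{w\in\mathcal U}|P_w|\Big).
$$

If $\#\mathcal S=s$, Markov's inequality shows that (6) fails with probability at most $e^{-(L+2)s-N^\beta}$.

There are at most $2^{(L+1)s}$ pairs $(\mathcal S,\mathcal U)$ with $\#\mathcal S=s$. Indeed, list the words in breadth-first order, and record for each its set of children and whether it belongs to $\mathcal U$. Summing over $s\ge1$, we find that (6) holds for all pairs with probability at least $1-e^{-N^\beta}$. From now on we fix an outcome in this event and a monotone family.

**Step 2: nearby segments confine their points.** Let $S_i'$ be the closed middle third of $S_i$. For a half-open dyadic cube $Q\subset Q_0$ of side $R$, define

$$
H(Q)=\operatorname{conv}\{\xi_j:\ j\in I,\ S_j'\cap Q\ne\emptyset,\ t_j\le R^2\}.
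$$

These sets increase with $Q$.

Let $i,j$ be two of the indices in this definition. Choose $z\in S_i'\cap Q$ and $z'\in S_j'\cap Q$. Let $e_i$ be a unit vector along $S_i$, and put $u=\xi_i-\xi_j$. Both points $z\pm(a_i/3)e_i$ belong to $S_i$, so (3) gives

$$
|u|^2+\frac{a_i}3|\langle u,e_i\rangle|\le\sqrt d\,R|u|+2R^2\le\frac12|u|^2+\frac{d+4}2R^2 .
$$

Hence $|u|\le CR$ and $|\langle u,e_i\rangle|\le CR^2/a_i$. Fixing $i$ and varying $j$, we obtain a constant $C_1\ge1$ such that

$$
|H(Q)|\le C_1\frac{R^{d+1}}{a_i}\qquad\text{whenever }S_i'\cap Q\ne\emptyset\text{ and }t_i\le R^2. \tag{7}
$$

**Step 3: a stopped tree for each length.** Fix dyadic numbers $a$ and $b\ge r(a)$. Put

$$
I(a,b)=\{i\in I:\ a_i=a,\ t_i\le b^2\},
\qquad
\lambda=C_1b^{d+1}/a\ge1/N.
$$

Call a dyadic cube $Q$ of side $2^kb$, where $k=k(Q)\ge0$, *active* if it meets $S_i'$ for some $i\in I(a,b)$. Ancestors of active cubes are active. By (7), an active cube satisfies

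$$
|H(Q)|\le\lambda\,2^{k(d+1)}. \tag{8}
$$

Call an active cube *terminal* if $|H(Q)|\le\lambda\,2^{k/2}$. Every active cube of side $b$ is terminal.

Let $\mathcal T(a,b)$ consist of the active cubes with no terminal proper ancestor. Let $U_k(a,b)$ be the union of its cubes of side $2^kb$. We claim that

$$
\#I(a,b)\le C\,\frac{Nb^2}{a^2}\sum_{k\ge0}2^{-k/2}|U_k(a,b)|+N^\beta. \tag{9}
$$

Assume $I(a,b)\ne\emptyset$. Put $g=a/(3\sqrt d)$. For $\vartheta\in[0,g)$, let $\Gamma_\vartheta$ be the set of points having at least one coordinate in $\vartheta+g\mathbb Z$. Let $\mathcal T_\vartheta$ consist of the cubes of $\mathcal T(a,b)$ that meet $\Gamma_\vartheta$. This collection is closed under taking ancestors.

For $i\in I(a,b)$, some coordinate projection of $S_i'$ has length at least $g$. So there is a point $z\in S_i'\cap\Gamma_\vartheta$. The largest terminal cube $Q$ containing $z$ belongs to $\mathcal T_\vartheta$, and $\xi_i\in H(Q)$. Thus the sets $H(Q)$, for terminal $Q\in\mathcal T_\vartheta$, contain all $\xi_i$ with $i\in I(a,b)$.

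Working down from $Q_0$, assign to each $Q\in\mathcal T_\vartheta$ a word $w(Q)$ of length $m(\lambda2^{k(Q)(d+1)})$ with $H(Q)\subset P_{w(Q)}$. For $Q_0$ the argument of $m$ is $C_1/a\ge1$, so the empty word works. For any other cube, monotonicity of $H$ and (8) let us extend the word of its parent, using at most $d+1$ letters.

If $Q$ is terminal, extend $w(Q)$ further to a word $w^*(Q)$ of length $m(\lambda2^{k(Q)/2})$ with $H(Q)\subset P_{w^*(Q)}$. This uses at most $k(Q)(d+1)$ more letters, and

$$
|P_{w^*(Q)}|\le2A\lambda\,2^{k(Q)/2}.
$$

Let $\mathcal U$ be the set of words $w^*(Q)$, and let $\mathcal S$ be the set of prefixes of all words constructed. Then

$$
\#\mathcal S\le(d+1)\sum_{Q\in\mathcal T_\vartheta}(k(Q)+1).
$$

Since $N\lambda\ge1$, inequality (6) yields

$$
\#I(a,b)\le CN\lambda\sum_{Q\in\mathcal T_\vartheta}2^{k(Q)/2}+N^\beta .
$$

Now average over $\vartheta$. A cube of side $R=2^kb$ meets $\Gamma_\vartheta$ for a fraction at most $dR/g\le CR/a$ of the values of $\vartheta$. The tree $\mathcal T(a,b)$ has $|U_k(a,b)|/R^d$ cubes of this side. Level $k$ therefore contributes at most

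$$
CN\,\frac{b^{d+1}}a\,2^{k/2}\,\frac{(2^kb)^{1-d}}a\,|U_k(a,b)|
=C\,\frac{Nb^2}{a^2}\,2^{k(3/2-d)}\,|U_k(a,b)|.
$$

As $d\ge2$, this proves (9).

**Step 4: proof of (5).** We use the identity

$$
Nr(a)^2/a^2=N^\beta a^{-q}. \tag{10}
$$

If $t\ge1$, then (5) follows from $\#I\le n\le N$. Otherwise, apply (9) with the dyadic $b\in[\sqrt t,2\sqrt t)$. We have $|U_k(a,b)|\le1$, and (10) gives $N^\beta\le Nt/a^2$. This proves (5).

**Step 5: proof of (4).** For each dyadic $a$, let $b_a$ be the dyadic number in $[r(a),2r(a))$. The corresponding value $\lambda_a$ lies in $[C_1/N,\,2^{d+1}C_1/N)$. By (9), (10), and $\sum_aa^q\le2$,

$$
\sum_aa^q\,\#I(a,b_a)\le CN^\beta\Big(1+\sum_{k\ge0}2^{-k/2}\sum_a|U_k(a,b_a)|\Big). \tag{11}
$$

Fix $k$, and suppose $z\in U_k(a,b_a)\cap U_k(a',b_{a'})$ with $b_a>b_{a'}$. The cube $Q$ of side $2^kb_a$ containing $z$ is active for $(a,b_a)$. It is also a proper ancestor of a cube in $\mathcal T(a',b_{a'})$, so it is active and not terminal for $(a',b_{a'})$. The set $H(Q)$ is the same in both constructions. Hence

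$$
\lambda_{a'}\Big(\frac{2^kb_a}{b_{a'}}\Big)^{1/2}<|H(Q)|\le\lambda_a2^{k(d+1)},
$$

which implies $b_a/b_{a'}\le2^{2(k+1)(d+1)}$.

Consequently $b_a$ takes at most $2(k+1)(d+1)+1$ values among those $a$ for which $z\in U_k(a,b_a)$. Each value of $b_a$ arises from at most $d+1$ dyadic numbers $a$. Integrating over $z\in Q_0$ gives

$$
\sum_a|U_k(a,b_a)|\le C(k+1).
$$

The right side of (11) is therefore at most $CN^\beta$. Every index counted in (4) belongs to $I(a_i,b_{a_i})$, so (4) follows. ∎

### A.3 Proof of Lemma 5

Let $x\in K$ and $v,w\in T_x\mathcal M$, with $\|v\|\le D$ and $\|w\|\le1$. Let $w(s)$ be the parallel transport of $w$ along $\gamma(s)=\exp_x(sv)$. The curve

$$
s\mapsto\exp_{\gamma(s)}\big((1-s)w(s)\big),\qquad0\le s\le1,
$$

joins $\exp_xw$ to $\exp_xv$. Its energy, meaning half the integral of its squared speed, is smooth in $(x,v,w)$ and is at least $c(\exp_xw,\exp_xv)$. At $w=0$ the energy equals $\|v\|^2/2$, and its differential in $w$ is $-\langle v,\cdot\rangle$ by the first variation formula. Taylor's formula on a compact set gives

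$$
c(\exp_xw,y)\le c(x,y)-\langle v,w\rangle+C\|w\|^2
\qquad(y\in K,\ v\in\operatorname{Log}_x(y)).
$$

Cover $K$ by finitely many closed balls of radius at most $1/2$. Take them so small that each lies in a normal chart about its center, and that $(x,x')\mapsto\log_xx'$ is smooth near all pairs of its points. Choose a subordinate Borel partition $K_1,\dots,K_J$.

Let $x,x'\in K_l$ have coordinates $u,u'$, and let $\zeta_x(v)$ be the coordinate vector of the covector $\langle v,\cdot\rangle$. The coordinates of $\log_xx'$ are $u'-u+O(|u'-u|^2)$, uniformly. Therefore

$$
c(x',y)-c(x,y)\le\langle\zeta_x(v),u-u'\rangle+C_0|u-u'|^2 .
$$

Add the same inequality with primed and unprimed variables exchanged. With $z=\zeta_x(v)+(2C_0+1)u$, and $z'$ defined likewise, we get

$$
\langle u-u',z-z'\rangle\ge|u-u'|^2-\big[c(x,y)+c(x',y')-c(x,y')-c(x',y)\big].
$$

The vectors $u$ and $z$ stay bounded when $x\in K$ and $\|v\|\le D$. Let $e$ be the center of $Q_0$. Choose $\epsilon_0\in(0,1]$ so small that $f_l(x)=e+\epsilon_0u$ and $g_x(v)=e+\epsilon_0z$ lie in $Q_0$. Multiplying the last inequality by $\epsilon_0^2$ proves property 3. Properties 1 and 2 hold because the metric is uniformly comparable to the Euclidean one on each of the finitely many balls. ∎

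### A.4 Proof of Proposition 6

For each $l$, put $\xi_i=f_l(X_i)$ if $X_i\in K_l$, and let $\xi_i$ be a fixed point outside $Q_0$ otherwise. By (R) and Lemma 5, condition (2) holds with $N=C_2n$ for some $C_2\ge1$. We work on the intersection of the $J$ events supplied by Theorem 4.

**A family for each choice of destinations.** Given $\phi\in\mathbb R^n$, define the continuous functions

$$
s_i(y)=c(X_i,y)-\phi_i-\min_j\big(c(X_j,y)-\phi_j\big)\ge0.
$$

We have $c(X_i,y)-c(X_j,y)\le\phi_i-\phi_j+s_i(y)$. Adding the analogous inequality at $y'$ gives

$$
c(X_i,y)+c(X_j,y')-c(X_i,y')-c(X_j,y)\le s_i(y)+s_j(y'). \tag{12}
$$

For each $i$, choose any $y_i,y_i'\in K$ and any minimizing velocities $v_i,v_i'$ from $X_i$ to these points. Put $t_i=s_i(y_i)+s_i(y_i')$, and discard the indices with $v_i=v_i'$.

Let $S_i$ be a subsegment of $[g_{X_i}(v_i),g_{X_i}(v_i')]$ with the largest possible dyadic length $a_i$. Then $\|v_i-v_i'\|\le Ca_i$. For source points in the same $K_l$, Lemma 5 and (12) give (3) at the endpoints of the full segments. That inequality is affine in $z$ and $z'$, so it holds along the segments.

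We thus obtain $J$ monotone families. Summing over them, we may use (4) and (5) for all indices together.

**Part 1.** Let $\nu$ be the target of $\pi$. Kantorovich duality for a continuous cost on compact sets (Villani, 2009, Theorem 5.10) provides $\phi$ with

$$
\frac12W_2^2(\mu_n,\nu)=\frac1n\sum_i\phi_i+\int\min_j\big(c(X_j,y)-\phi_j\big)\,d\nu(y).
$$

For this choice,

$$
\frac1n\sum_i\int s_i\,d\pi_i=\operatorname{gap}(\pi). \tag{13}
$$

Fix $h>0$. Every index lies in at least one of three groups, and we bound $\sum a_i^p$ over each.

- Suppose $t_i\le r(a_i)^2$. For $p\ge q$, the sum is at most $Cn^\beta$ by (4). For $p<q$, Hölder's inequality bounds it by $n^{1-p/q}(Cn^\beta)^{p/q}\le Cn^{1-p/d}$.
- Suppose $r(a_i)^2<t_i\le ha_i$. For each length $a$ that occurs, (5) with $t=ha$ allows at most $Cnh/a$ indices. The sum is at most $Cnh\sum_aa^{p-1}\le Cnh$.
- Suppose $t_i>ha_i$. Then $a_i^p\le a_i\le t_i/h$.

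Hence, for every choice of destinations and velocities,

$$
\frac1n\sum_i\|v_i-v_i'\|^p\le C\Big(n^{-\alpha_p}+h+\frac1{nh}\sum_it_i\Big).
$$

Integrate against $\bigotimes_i(\widehat\pi_i\otimes\widehat\pi_i)$ and use (13). This gives

$$
\Sigma_p\le C\big(n^{-\alpha_p}+h+2\operatorname{gap}(\pi)/h\big).
$$

Taking the infimum over $h>0$ proves part 1.

**Part 2.** If $\pi$ is optimal, (13) and continuity show that $s_i=0$ on $\operatorname{spt}\pi_i$. Choose $y_i,y_i'$ in this support realizing its diameter. Then $t_i=0$ and $\mathsf d(y_i,y_i')\le L_0\|v_i-v_i'\|\le Ca_i$. Apply (4).

**Part 3.** For a bounded cost, the entropic minimizer has density

$$
\exp\big((\phi_i+\psi(y)-c(X_i,y))/\varepsilon\big)
$$

with respect to $\mu_n\otimes\nu$, for some bounded potentials $\phi,\psi$ (Di Marino and Gerolin, 2020). Define $s_i$ using this $\phi$. Given the destination $y$, the conditional probability of source $i$ is

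$$
\frac{e^{(\phi_i-c(X_i,y))/\varepsilon}}{\sum_je^{(\phi_j-c(X_j,y))/\varepsilon}}\le e^{-s_i(y)/\varepsilon}.
$$

With $t=4\varepsilon\log n$, it follows that

$$
\sum_i\pi_i(s_i>t/2)\le n^2e^{-t/(2\varepsilon)}=1 .
$$

Now consider $\sum a_i^2$. Indices with $t_i\le r(a_i)^2$ contribute at most $Cn^\beta$. Those with $a_i<1/n$ contribute at most $1$. For each of the at most $1+\log_2n$ other lengths, indices with $r(a_i)^2<t_i\le t$ contribute at most $Cnt$, by (5).

Each remaining index has $t_i>t$ and contributes at most $1$. Under $\bigotimes_i(\widehat\pi_i\otimes\widehat\pi_i)$, the expected number of such indices is at most $2$. Thus $n\Sigma_2\le C(n^\beta+n\varepsilon\log^2n)$. ∎

### A.5 Proof of Lemma 7

For $y\in Z\cup\{o\}$, put

$$
s(x,y)=c(x,y)+c(y,o)-\min_{y'\in Z\cup\{o\}}\big[c(x,y')+c(y',o)\big]\ge0.
$$

Send half the mass of each $x\in Z$ to $x$ and half to $o$. Send every other source point $x$ to some $y\in Z\cup\{o\}$ with $s(x,y)=0$. Call the resulting coupling $\pi$.

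The function $s$ differs from $c$ by a function of $x$ plus a function of $y$. Since $s\ge0$, this implies $\operatorname{gap}(\pi)\le\int s\,d\pi$. For $x\in Z$,

$$
s(x,x)=s(x,o)=\max_{y\in Z\cup\{o\}}\big[c(x,o)-c(y,o)-c(x,y)\big]\le\omega .
$$

This proves the bound on the gap. For any $z\in\mathcal M$, convexity and the triangle inequality give

$$
\tfrac12\mathsf d(z,x)^p+\tfrac12\mathsf d(z,o)^p\ge(\mathsf d(x,o)/2)^p.
$$

Summing over $x\in Z$ proves the bound on $V_p$. ∎

### A.6 Proof of Proposition 8

It suffices to attain each of the orders $n^{-p/d}$, $n^{-\alpha}$, and $\sqrt\eta$ with gap at most $\eta$.

**The order $n^{-p/d}$.** This is the usual quantization bound (Graf and Luschgy, 2000). Let $\nu$ be normalized volume on $K$, and let $\pi$ be optimal. Every ball of radius $t\le1$ has $\nu$-measure at most $Ct^d$. Take $t$ to be a small multiple of $n^{-1/d}$. For any $T$, the balls $B(T(X_i),t)$ then cover at most half of $\nu$. Hence $V_p(\pi)\ge t^p/4$.

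**A random center.** For $x_0\in K'$, choose $o_0\in\operatorname{int}K\setminus\{x_0\}$ within the injectivity radius of $x_0$. The mixed Hessian of $c$ at $(x_0,o_0)$ is invertible, because $\nabla_xc(x_0,o)=-\log_{x_0}o$. Choose coordinates near $x_0$ and near $o_0$ in which this Hessian is the identity.

There are then a small coordinate ball $U$ about $x_0$ and a small coordinate cube $O\subset K$ about $o_0$, at positive distance from each other, such that the mixed Hessian is within $1/(2\sqrt d)$ of the identity in operator norm on $U\times O$.

For distinct $x,x'\in U$, the gradient of $o\mapsto c(x,o)-c(x',o)$ is within $|x-x'|/(2\sqrt d)$ of $x-x'$ throughout $O$. So one partial derivative has constant sign and absolute value at least $|x-x'|/(2\sqrt d)$. For $o$ uniform in $O$, Fubini's theorem gives

$$
\mathbb P\big(|c(x,o)-c(x',o)|\le t\big)\le\frac{Ct}{\mathsf d(x,x')}. \tag{14}
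$$

Finitely many of the sets $U$ cover $K'$. By (S), one of them contains a set $Y$ of at least $n/C$ source points with mutual distances at least $\kappa n^{-1/d}$. Fix this $U$ and its cube $O$. Their distance is at least $1/C$.

**The order $n^{-\alpha}$.** Put $r=n^{-1/(d+1)}$. Join distinct $x,x'\in Y$ by an edge if

$$
\mathsf d(x,x')<r\qquad\text{and}\qquad|c(x,o)-c(x',o)|\le r^2/2.
$$

For $t\le1$, at most $Cnt^d$ points of $Y\setminus\{x\}$ lie within distance $t$ of $x$. Indeed, there are none if $t<\kappa n^{-1/d}$, and otherwise a volume comparison applies. By (14), the expected degree of $x$ is at most

$$
Cr^2\sum_{j\ge0}n(2^{-j}r)^{d-1}\le Cnr^{d+1}=C .
$$

Fix $o\in O$ for which the average degree is at most $C$. By Turán's bound, the graph has an independent set of size at least $\#Y/(C+1)$. The values $c(x,o)$ lie in $[0,D^2/2]$. By pigeonholing, this independent set has a subset $Z$, with $\#Z\ge nr^2/C$, on which these values differ by at most $r^2/2$.

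Distinct $x,z\in Z$ are not adjacent, so $\mathsf d(x,z)\ge r$. Thus $c(x,o)-c(z,o)\le c(x,z)$, and $\omega=0$. Lemma 7 gives an optimal plan with $V_p\ge r^2/C=n^{-\alpha}/C$.

**The order $\sqrt\eta$.** Put $h=\sqrt\eta$. If $h\le n^{-\alpha}$, the preceding plan suffices. Otherwise $nh\ge1$. By pigeonholing, and discarding points if necessary, we find $Z\subset Y$ with $nh/C\le\#Z\le nh$ on which $c(\cdot,o)$ varies by at most $h$. Then $\omega\le h$. Lemma 7 gives a coupling with gap at most $h^2=\eta$ and $V_p\ge h/C$.

**Random clouds are separated.** Assume (R). Choose a compact $K'\subset\operatorname{int}K$ with $\Lambda\operatorname{vol}(K\setminus K')\le1/8$. Choose $\kappa\le1/2$ so small that $(e/\kappa)^\kappa\le2^{1/4}$ and, for all $n$,

$$
\Lambda\kappa n\,\sup_{x\in K}\operatorname{vol}B(x,\kappa n^{-1/d})\le1/8 .
$$

If (S) fails, a maximal $\kappa n^{-1/d}$-separated subset of the sample points in $K'$ has an index set $I$ with $\#I<\kappa n$. All other sample points lie in

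$$
(K\setminus K')\cup\bigcup_{i\in I}B(X_i,\kappa n^{-1/d}).
$$

Fix $I$ and condition on $(X_i)_{i\in I}$. At least $n/2$ independent points remain, and their probabilities of lying in this set sum to at most $n/4$. By the arithmetic–geometric mean inequality, all of them lie there with probability at most $2^{-n/2}$. There are at most $(e/\kappa)^{\kappa n}\le2^{n/4}$ choices of $I$. A union bound finishes the proof. ∎

### A.7 Proof of Theorem 9

Let $\Omega_n$ be the intersection of the events in Propositions 6 and 8. Its complement has probability at most $Je^{-n^\beta}+2^{-n/4}\le Ce^{-n^\beta}$. The lower bound is Proposition 8.

For the upper bound, take any lift of $\pi$, and let $\bar v_i$ be the mean of $\widehat\pi_i$. The Lipschitz bound for $\exp_{X_i}$ and Jensen's inequality give

$$
2V_p(\pi)\le\int\mathsf d(\widetilde B_\pi(x),y)^p\,d\pi
\le\frac{L_0^p}n\sum_i\int\|v-\bar v_i\|^p\,d\widehat\pi_i(v)\le L_0^p\,\Sigma_p. \tag{15}
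$$

Apply Proposition 6(1). ∎

### A.8 Proof of Proposition 10

Constants here depend on $\mathcal M,o,\rho$. Let $S=\partial B(o,\rho)$ and $r=n^{-1/(d+1)}$. For $y\in S$ and a constant $A_1\ge1$, define

$$
E_y=\{x\in B(o,\rho):\ \mathsf d(x,y)\le A_1r,\ \mathsf d(x,o)\ge\rho-r^2\}.
$$

In polar coordinates, $E_y$ contains the layer of depth $r^2$ beneath a patch of $S$ of radius $A_1r/2$, once $n$ is large. Its probability is therefore at least $A_1^{d-1}/(Cn)$, with $C$ independent of $A_1$.

Fix $A_1$ so that each $E_y$ misses the sample with probability at most $1/10$. By Fubini's theorem and Markov's inequality, with probability at least $4/5$ the set $G$ of those $y$ for which $E_y$ meets the sample has $\sigma(G)\ge1/2$. Assume this event, and let $\pi$ be optimal.

Call $X_i$ *heavy* if $\pi_i(S)>1/2$. There are at most $2\tau n^\beta=2\tau r^{1-d}$ heavy points. Put $A_2=(A_1^2+2\rho)^{1/2}$. Let $G'$ consist of the points of $G$ farther than $A_2r$ from every heavy point. Then $\sigma(G\setminus G')\le C\tau A_2^{d-1}$, so $\sigma(G')\ge1/4$ for a small fixed $\tau$.

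Let $y\in G'$, and choose a sample point $x'\in E_y$. It is not heavy, so $(x',o)\in\operatorname{spt}\pi$. If $(x,y)\in\operatorname{spt}\pi$, the $c$-monotonicity of the support of an optimal plan gives

$$
\mathsf d(x,y)^2\le\mathsf d(x,o)^2-\mathsf d(x',o)^2+\mathsf d(x',y)^2\le2\rho r^2+A_1^2r^2=A_2^2r^2.
$$

So $x$ is not heavy either. Points that are not heavy therefore send total mass at least $\tau n^{-\alpha}/4$ to $S$.

For such a point, $\pi_i(\{o\})\ge\pi_i(S)$. Hence, for every $z$,

$$
F_{X_i}(z)\ge\int_S\big[c(z,y)+c(z,o)\big]\,d\pi_i(y)\ge\frac{\rho^2}4\,\pi_i(S).
$$

Summing with weights $1/n$ gives $V(\pi)\ge\rho^2\tau n^{-\alpha}/16$. ∎

### A.9 Proof of Corollary 11

Part 1 follows from (15) and Proposition 6(3).

For part 2, let $\bar\pi=(\pi+\pi')/2$. Its gap is the average of the two gaps, and

$$
\mathcal E_\pi(B_\pi)\le\mathcal E_\pi(B_{\bar\pi})\le2V(\bar\pi).
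$$

The triangle inequality in $L^2(\pi)$ gives $\int\mathsf d(B_\pi,B_{\bar\pi})^2\,d\mu_n\le16V(\bar\pi)$, and likewise for $\pi'$. Thus $\int\mathsf d(B_\pi,B_{\pi'})^2\,d\mu_n\le64V(\bar\pi)$. Apply Theorem 9 to $\bar\pi$.

For part 3, sample the $X_i$ independently from the first marginal of $\pi$, and put

$$
\pi^{(n)}=\frac1n\sum_i\delta_{X_i}\otimes\pi(\cdot\mid X_i).
$$

Duality gives continuous functions $\phi,\psi$ on $K$ such that $s(x,y)=c(x,y)-\phi(x)-\psi(y)$ is nonnegative and $\int s\,d\pi=\operatorname{gap}(\pi)$. By the law of large numbers, almost surely

$$
V(\pi^{(n)})=\frac1n\sum_i\min F_{X_i}\to V(\pi),
\qquad
\operatorname{gap}(\pi^{(n)})\le\int s\,d\pi^{(n)}\to\operatorname{gap}(\pi).
$$

Since $\mathbb P(\Omega_n)\to1$, the bound of Theorem 9 passes to the limit. ∎

### A.10 Proof of Theorem 12

Let $\delta=\delta_\theta$ be as in (1), and put $\delta'=\theta\delta/4$. Let $G$ consist of the points $X_i$ with $\operatorname{diam}\operatorname{spt}\pi_i\le\delta'$. By Proposition 6(2), at most $C(\delta')^{-q}n^\beta$ points are omitted.

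Fix $x=X_i\in G$ and a minimizer $b$ of $F_x$. Comparison with a point of $\operatorname{spt}\pi_i$ gives $F_x(b)\le(\delta')^2/2$. So some point of the support is within $\delta'$ of $b$. It follows that $b\in K^+$ and that the whole support is within $2\delta'$ of $b$. In particular, $F_x$ is smooth near $b$, and $\int\log_by\,d\pi_i(y)=0$.

Let $z\in\mathcal M$ and $s=\mathsf d(z,b)$. If $s\le\delta$, integrating (1) with base point $b$ gives $F_x(z)-F_x(b)\ge(1-\theta)s^2/2$. If $s>\delta$, the triangle inequality gives

$$
F_x(z)-F_x(b)\ge\frac12(s-2\delta')^2-\frac12(2\delta')^2=\frac{s^2}2-\frac{\theta\delta s}2\ge\frac{1-\theta}2s^2.
$$

Thus $b$ is the only minimizer. Put $z=T(x)$ and integrate over $G$. Points outside $G$ contribute nonnegative terms to $\mathcal E_\pi(T)-V(\pi)$. ∎

### A.11 Proof of Proposition 13

Put $z=\exp_x\bar v\in K^+$, $\sigma^2=\int\|v-\bar v\|^2\,d\lambda$, and $\delta=\delta_{1/2}$. Minimality of $b$ and the triangle inequality in $L^2(\lambda)$ give $\mathsf d(b,z)\le2L_0\sigma$. If $2L_0\sigma>\delta$, this is at most $4L_0^2\sigma^2/\delta$, and we are done.

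Otherwise, let $w=\log_zb$, and let $\Phi$ be the differential of $\exp_x$ at $\bar v$. We claim that, for $\|v\|\le D$, $u=v-\bar v$, and $y=\exp_xv$,

$$
c(b,y)-c(z,y)\ge-\langle w,\Phi u\rangle+\frac14\|w\|^2-C\|w\|\,\|u\|^2. \tag{16}
$$

Suppose first that $L_0\|u\|\le\delta$. The path $s\mapsto\exp_x(\bar v+su)$, $0\le s\le1$, stays within $\delta$ of $z$. Taylor's formula gives $\|\log_zy-\Phi u\|\le C\|u\|^2$, uniformly by compactness. Now (16) follows from (1) with $\theta=1/2$.

Suppose next that $L_0\|u\|>\delta$. Each of $|c(b,y)-c(z,y)|$, $|\langle w,\Phi u\rangle|$, and $\|w\|^2$ is at most $C\|w\|$, and hence at most $C(L_0/\delta)^2\|w\|\|u\|^2$. So (16) holds after enlarging its constant.

Integrate (16) against $\lambda$. The left side has nonpositive integral because $b$ is a Fréchet mean, and $\int u\,d\lambda=0$. Hence $\|w\|^2/4\le C\|w\|\sigma^2$, which gives $\mathsf d(b,z)\le4C\sigma^2$. ∎

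### A.12 Proof of Corollary 14

Inequality (15) gives $\mathcal E_\pi(\widetilde B_\pi)\le C\Sigma_2$. Applying Proposition 13 to each $\widehat\pi_i$ and averaging gives $\int\mathsf d(B_\pi,\widetilde B_\pi)\,d\mu_n\le C\Sigma_2$. Proposition 6(1) with $p=2$ completes the proof. ∎
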